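# The Price of a Safety Net on Realized Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret algorithms can be given a safety net: constant regret to a chosen baseline, at almost no cost in regret to the best expert. When a single expert must be followed in each round, this net holds only in expectation. We determine what it costs to have it on the actual run, for full-information gain sequences of known length $T$ that are fixed in advance. Drawing experts independently from deterministic weights cannot provide it without linear regret. A new algorithm finishes with *zero* regret to the baseline expert with probability $1-\delta$. As $\delta\to0$ and $\delta T\to\infty$, with $N$ experts and $\ln N=o(1/\delta)$, its expected regret to the best is at most $(1+o(1))\sqrt{T/(6\delta)}$. The regret exceeds $\rho\sqrt{T/\delta}$ with probability at most $(1-2\rho^2)_++o(1)$. We prove that the constant and this entire tail are optimal. We also show that, for fixed $N$ and $q>0$, keeping the $q$-th moment of the realized shortfall bounded costs regret $\Theta(T^{(q+1)/(q+2)})$.

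## 1 Introduction

Even-Dar, Kearns, Mansour and Wortman [1] showed that an online learner can compete with the best of $N$ experts while losing only a constant to a baseline named in advance. Later work reduced the regret to the best under this guarantee to $O(\sqrt{T\log(NT)})$ [2, 4]. It would seem that an incumbent system can be replaced by a learning one at essentially no risk.

These results credit the learner with a weighted average of the experts' gains. Many decisions cannot be averaged: one outputs one label, takes one route, or shows one page. The usual remedy is to draw an expert from the weights. This adds fluctuations of order up to $\sqrt T$, which are harmless for regret to the best but overwhelm a constant safety net. We ask whether the net can be restored with probability $1-\delta$, and at what price.

A simple calculation suggests the answer. Suppose a challenger beats the baseline by $\pm1$ in each round, with a small mean $\mu$. On the rounds where the learner follows the challenger, its lead over the baseline is a random walk. That walk spends about $1/(2\mu^2)$ steps below zero before it escapes. A learner that is behind with probability at most $\delta$ at each time can afford only $\delta T$ such steps in expectation. Hence at most a fraction $2\mu^2\delta T$ of its runs escape, and the others have regret about $\mu T$. Putting $\mu T=\rho\sqrt{T/\delta}$, the fraction that escapes is $2\rho^2$.

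Our main result is that this calculation is asymptotically exact, although the gains are adversarial. One efficient algorithm attains it for all $\rho$ at once. The dependence on $\delta$ is polynomial, in contrast with the $\sqrt{\log(1/\delta)}$ familiar from high-probability regret bounds.

We also determine how far behind the learner must fall. With expected regret $R$ to the best, it must on some sequence trail the baseline by order $T/R$ with probability of order $T/R^2$. A very simple algorithm matches both orders, with an exponential tail beyond. Consequently, bounding the expected *positive part* of the regret to the baseline by a constant raises the optimal regret to the best to $\Theta(T^{2/3})$.

| Guarantee relative to the baseline | Optimal regret to the best |
|---|---|
| Constant regret in expectation [1, 2] | $\Theta(\sqrt{T\log T})$ in expectation |
| Constant regret with probability $1-\delta_0$, independent sampling | $\Theta(T)$ in expectation |
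| Zero regret with probability $1-\delta$ | $(1+o(1))\sqrt{T/(6\delta)}$ in expectation |
| Zero regret with probability $1-\delta$ | $(1+o(1))\sqrt{T/(2\delta)}$ with probability $1-o(1)$ |
| Bounded $q$-th moment of the shortfall | $\Theta(T^{(q+1)/(q+2)})$ in expectation |

**Fig. 1.** Summary for fixed $N$ and gain sequences fixed in advance. Here $\delta_0$ is a small absolute constant, $\delta\to0$ and $\delta T\to\infty$. All rows but the first are proved in this paper.

Our algorithms choose at random *when* to take a risk, so that no fixed sequence can catch many runs at a bad moment. They treat both the baseline and the no-regret algorithm as black boxes. Their guarantee holds at each fixed time. Section 3.1 shows that, with sublinear regret and small $\delta$, it cannot hold at all times simultaneously, or against an adversary who sees the learner's choices.

**Related Work:** The trade-off of [1] was sharpened by Kapralov and Panigrahy [2], Koolen [3], and Sani, Neu and Lazaric [4]. It is closely tied to coin betting [5] and has recently been combined with stochastic adaptivity [6]. Lattimore [7] and Müller et al. [8] study it under bandit feedback. The constant-regret guarantees in this line concern weighted or expected gains. Conservative bandits [9] protect a baseline with high probability, but allow a shortfall that grows linearly with time. Quantile hedging [10] also trades cost against a probability of falling short, within a known stochastic model. To our knowledge, the trade-offs proved here were not previously known.

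Several ingredients are borrowed. The betting rule of Lemma 1 is a capped variant of Prod [11] and $(\mathcal A,\mathcal B)$-Prod [4]. Lemma 2 is the standard exponential supermartingale, as in [12]. Earning a lead before becoming aggressive is the idea behind the algorithms of [1]. Acting at a random time to defeat a fixed sequence appears, for a different problem, in Drucker [13].

## 2 Preliminaries

A sequence of gains $g_{i,t}\in[0,1]$, for experts $i\le N$ and rounds $t\le T$, is fixed in advance. We assume $N\ge2$. In each round the algorithm picks one expert, possibly at random, receives that expert's gain, and observes all gains. Expert 1 is the *baseline*.

Let $W_t$ be the algorithm's realized cumulative gain minus that of the baseline. We call $W_t$ the *lead* and $(-W_T)_+$ the *shortfall*. Let $\mathrm{Reg}$ be the total gain of the best expert minus the algorithm's realized total gain.

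An algorithm is **$(B,\delta)$-safe** if $\Pr[W_T<-B]\le\delta$ on every sequence. Any prefix can be completed with ties, so this implies $\Pr[W_t<-B]\le\delta$ for each $t\le T$.

A distribution over experts, such as the average, can serve as the baseline by drawing one expert from it at the start. The numerical average itself cannot be protected. If one of two experts wins each round by a fair coin, every algorithm's lead over the average is half a simple random walk.

**The challenger.** In Section 4 we simulate Exponential Weights with independent draws and call it the *challenger*. Its expected regret is at most $r_N=\sqrt{(T/2)\ln N}$. With probability $1-\varepsilon$ its regret is at most $r_N+\sqrt{(T/2)\ln(1/\varepsilon)}$ [14].

Let $x_t\in[-1,1]$ be the challenger's gain minus the baseline's, and let $S_t=\sum_{s\le t}x_s$. We condition on the challenger's draws, which makes $x$ a fixed sequence. It remains to choose $a_t\in\{0,1\}$, where 1 means following the challenger and 0 means following the baseline. Then $W_t=\sum_{s\le t}a_sx_s$, and $\mathrm{Reg}$ is the challenger's regret plus the *lag* $S_T-W_T$.

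In Sections 3 and 5 there are two experts and the challenger is expert 2, so $\mathrm{Reg}\ge S_T-W_T$. Lower bounds extend to larger $N$ by duplicating experts.

**A betting rule.** For $\theta\in[0,1]$ define
$$z^\theta(x)=\int_0^xe^{-\theta y}\,dy,\qquad \kappa(\theta)=\frac{\theta(1+\theta)}2\le\theta .$$
The function $z^\theta(x)$ is non-increasing in $\theta$, and $x-\kappa(\theta)\le z^\theta(x)\le x$ for $|x|\le1$. For $0<\lambda\le1/4$ and $0<\pi\le1$, the rule $\mathrm{Bet}(\theta,\lambda,\pi)$ sets
$$p_1=\pi,\qquad p_{t+1}=\min\{1,\ p_t(1+\lambda z^\theta(x_t))\}.$$
Its *ledger* is $Z_t=\sum_{s\le t}p_sz^\theta(x_s)$. To *sample from* the rule is to set $a_t=1$ with probability $p_t$, independently across rounds.

**Lemma 1.** *For all $s\le t$,*
$$Z_t\ge-\frac\pi\lambda,\qquad Z_t-Z_s\ge-\frac1\lambda,\qquad Z_t\ge S_t-(\kappa(\theta)+4\lambda)t-\frac{\ln(1/\pi)}\lambda .$$

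*Proof.* Write $z_t=z^\theta(x_t)$, so $|z_t|\le2$. Summing $p_{t+1}-p_t\le\lambda p_tz_t$ gives the first two bounds. The function $F(p)=\ln p-p$ is maximized at 1, so capping cannot decrease it. Therefore
$$F(p_{t+1})-F(p_t)\ge\ln(1+\lambda z_t)-\lambda p_tz_t\ge\lambda(1-p_t)z_t-4\lambda^2 .$$
The left sides sum to at most $F(1)-F(\pi)\le\ln(1/\pi)$. Now use $z_t\ge x_t-\kappa(\theta)$. □

**Lemma 2.** *Let $p_1,p_2,\dots$ be any fixed probabilities, and let the $a_t$ be independent with means $p_t$. For $\theta\in[0,1]$, the process $\exp\big(-\theta\sum_{s\le t}(a_sx_s-p_sz^\theta(x_s))\big)$ is a supermartingale.*

*Proof.* We have $\mathbb E\,e^{-\theta a_tx_t}=1-\theta p_tz^\theta(x_t)\le e^{-\theta p_tz^\theta(x_t)}$. □

## 3 The $\Theta(T)$ Frontier for Independent Sampling

An *independent sampling algorithm* computes weights deterministically from past gains and draws from them independently in each round. This is the usual way to run a weighting algorithm when only one expert can be followed. For this class, the product of the safety margin and the regret is of order $T$, whatever the weights.

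### 3.1 Lower Bound

**Theorem 1.** *There are absolute constants $c_0,\delta_0>0$ such that the following holds for $1\le B+1\le c_0\sqrt T$. Every $(B,\delta_0)$-safe independent sampling algorithm has $\mathbb E\,\mathrm{Reg}\ge c_0T/(B+1)$ on some sequence.*

*Proof.* Let the $x_t\in\{\pm1\}$ be independent with mean $\mu\le1/2$, and let $1\le n\le T/2$. Both parameters are fixed below. Let $p_t$ be the weight on the challenger and $V_t=\sum_{s\le t}p_s$. If $\Pr[V_T<n]\ge1/2$, the expected lag is $\mu\,\mathbb E(T-V_T)\ge\mu T/4$.

Suppose instead that $\Pr[V_T\ge n]>1/2$. Let $\tau$ be the first time with $V_t\ge n$, or $T$ if there is none. The martingale $W_t-\mu V_t$ has increments bounded by 2 and conditional variances in $[p_t/2,p_t]$. Since $V_\tau\le2n$, its value $M$ at $\tau$ satisfies $n/4\le\mathbb EM^2\le2n$.

The Burkholder–Rosenthal inequality [15] bounds $\mathbb EM^4$, up to an absolute constant, by the second moment of the predictable variation plus the fourth moment of the largest increment. Thus $\mathbb EM^4=O(n^2)$. Hölder's inequality gives $\mathbb E(-M)_+=\frac12\mathbb E|M|=\Omega(\sqrt n)$. By the Paley–Zygmund inequality, there are absolute constants $c_1\in(0,1]$ and $\delta_0>0$ with
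$$\Pr[M\le-c_1\sqrt n]>\delta_0 .$$

Choose $\sqrt n=2(B+1)/c_1$ and $\mu=c_1/(4\sqrt n)$. For small $c_0$ we have $n\le T/2$. Then $W_\tau\le-(B+1)$ with probability more than $\delta_0$. But $\tau$ depends only on $x$. Replacing the gains after $\tau$ by ties therefore gives a distribution over fixed sequences, and one of them violates safety. So the first case holds, and $\mu T/4=\Omega(T/(B+1))$. □

For an arbitrary algorithm, let $p_t$ be the conditional probability of $a_t=1$ given past gains and choices. The proof is unchanged, except that $\tau$ now depends on those choices. The same lower bound therefore holds for *every* algorithm if the adversary sees past choices, or if we require $\Pr[\min_tW_t<-B]\le\delta_0$.

### 3.2 An Algorithm on the Frontier

For $\sqrt T\le R\le T/4$, put $\theta=R/T$ and sample from $\mathrm{Bet}(\theta,\theta,1)$. By Lemma 1,
$$\mathbb EW_T\ge Z_T\ge\max\{-T/R,\ S_T-5R\},$$
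so $\mathbb E\,\mathrm{Reg}\le5R$. Lemma 2 and Markov's inequality give $\Pr[W_T<-B]\le e^{1-BR/T}$. Thus $B=O(T/R)$ suffices for failure probability $\delta_0$, and Theorem 1 is tight.

## 4 Breaking the Frontier via Staggered Starts

Theorem 1 exploits the fact that all runs take their first risks at about the same time. We now spread those risks out. A first algorithm obtains the optimal orders of magnitude, and a second obtains the optimal constants.

### 4.1 A Random Launch

The algorithm *RandomLaunch*$(R)$ puts $\theta=R/T$ and simulates $\mathrm{Bet}(\theta,\theta,1)$ from the first round. It draws $U$ uniformly from $[0,R]$ and follows the baseline until the ledger reaches $U$. From then on it samples from the rule, without restarting it.

**Theorem 2.** *For $2\le R\le T/4$, RandomLaunch$(R)$ has $\mathbb E\,\mathrm{Reg}\le6R+r_N$. For every $B\ge0$,*
$$\Pr[W_T<-B]\le\frac{4T}{R^2}\,e^{-BR/T}.$$

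*Proof.* Let $Z^*=\max_{0\le t\le T}Z_t$. The launch occurs exactly when $U\le Z^*$, at a time $s$ with $Z_s\le U+1$. In that case $\mathbb E[W_T\mid U]\ge Z_T-Z_s$. Without a launch, $W_T=0>Z_T-U$. Either way $\mathbb E[W_T\mid U]\ge Z_T-U-1$. Since $Z_T\ge S_T-5R$, the expected lag is at most $6R$.

Lemma 1 also gives $Z_T\ge Z^*-1/\theta$. For $U\le Z^*$, Lemma 2 yields
$$\Pr[W_T<-B\mid U]\le e^{-\theta(B+Z_T-Z_s)}\le e^{1+\theta}e^{-\theta B}e^{-\theta(Z^*-U)} .$$
Integrating over $U\le Z^*$ gives at most $e^{5/4}e^{-\theta B}/(\theta R)$. □

Taking $R=2\sqrt{T/\delta}$ gives a $(0,\delta)$-safe algorithm with expected regret at most $12\sqrt{T/\delta}+r_N$. If this $R$ exceeds $T/4$, following the baseline already meets the bound.

### 4.2 An Asymptotically Optimal Algorithm

Write
$$\sigma=\sqrt{\delta T},\qquad\Lambda=\sqrt{T/\delta},\qquad\eta=\max\{\delta^{1/40},\ \sigma^{-1/3}\}.$$
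We have not optimized the exponents in $\eta$.

**Theorem 3.** *Suppose $\eta$ is below a sufficiently small absolute constant. There is a $(0,\delta)$-safe algorithm, using $O(N)$ operations per round, such that on every sequence:*

1. $\mathbb E\,\mathrm{Reg}\le(1/\sqrt6+O(\eta))\Lambda+r_N$.
2. *For every $\rho\ge0$,* $\ \Pr[\mathrm{Reg}>\rho\Lambda+r_N]\le(1-2\rho^2)_++O(\eta)$.
3. *For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,* $\ \mathrm{Reg}\le(1/\sqrt2+O(\eta))\Lambda+r_N+\sqrt{2T\ln(2/\varepsilon)}$.

*The implied constants are absolute.*

The algorithm builds its lead through *trials*. A trial first follows the challenger while $S$ climbs by a small amount $c$. This is the only part of a trial in which the lead can be negative, and its location is random. The trial then stakes this small lead in an attempt to win a large one, stopping before the lead can fall below zero. A successful run is *promoted* and can afford ordinary no-regret play.

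If the challenger's edge is $\mu$, the best possible chance of success is about $2\mu c$. The rule $\mathrm{Bet}$ achieves it with $\theta\approx2\mu$, but an adversarial sequence has no fixed edge. The trial therefore tries the values of $\theta$ in decreasing order. A value that is too high costs almost nothing, and a counting argument shows that the value reached is on average as good as the right one.

**Parameters.** Set
$$\gamma=\frac\eta\sigma,\quad J=\Big\lceil\frac4{\eta^2}\Big\rceil,\quad n=J^2,\quad c=\eta^2\sigma,\quad h=c\Big\lceil\frac{\delta^{-1/4}\sqrt T}c\Big\rceil,\quad H=nh,\quad\omega=\frac H\Lambda,$$
$$C=5\sqrt{T\ln(1/\delta)},\quad\lambda=\frac1{4\sqrt T},\quad\pi=\frac{\lambda\eta c}J,\quad m=\frac{(n-J)h}c,\quad\varphi=(\delta-2\delta^2)m .$$
For small $\eta$ these satisfy
$$c\ge1/\eta,\qquad J\gamma\le\eta,\qquad J\gamma c\le5\eta,\tag{1}$$
$$1+C+4\lambda T+\ln(1/\pi)/\lambda\le\eta h,\tag{2}$$
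$$\omega\le\eta,\qquad\varphi\le\eta,\qquad e^{-\eta/\varphi}\le\delta^2 .\tag{3}$$
Indeed, (1) follows from $1/\sigma\le\eta^3$. For (2), we have $\pi=\Theta(\eta^5\sqrt\delta)\ge\delta$, so the left side is $O(\sqrt T\ln(1/\delta))$, while $\eta h\ge\delta^{-9/40}\sqrt T$. For (3), we have $\omega=O(\delta^{1/4}/\eta^4)$ and $\varphi\le\omega/\eta^2=O(\delta^{1/10})$.

**Slots, rungs and phases.** Let $\tau(y)$ be the first $t\ge0$ with $S_t\ge y$, or $\infty$ if there is none. The *stretch* from $y$ to $y'$ consists of the rounds $\tau(y)<t\le\tau(y')$. It is *complete* if $\tau(y')\le T$, in which case $S$ rises by more than $y'-y-1$ over it.

Stretches between consecutive multiples of $c$, of $h$, and of $H$ are called *slots*, *rungs*, and *phases*. A phase has $n$ rungs, and a rung has $h/c$ slots. These divisions depend only on $x$, and the current slot is known at the start of each round.

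Consider a complete phase $k$ whose rungs have lengths $t_1,\dots,t_n$. Let $d_r$ be the largest $\ell\in\{0,\dots,J\}$ with $\kappa(\ell\gamma)t_r\le(1-\eta)h$. Define
$$s_k=\frac{(1-6\eta)\gamma c}{n-J}\Big(\sum_{r=1}^nd_r-2n\Big)_+,\qquad u_1=1,\qquad u_{k+1}=u_k-s_k\min\{\varphi,u_k\}.\tag{4}$$
The algorithm appears in Figure 2.

> **StaggeredTrials.** Follow the baseline except as stated below.
>
> *At the start of phase $k$, if not yet promoted:*
> - If $u_k\le\delta^2$, become promoted. We call this a *forced* promotion.
> - Otherwise, with probability $\min\{1,\varphi/u_k\}$, run a trial in this phase.
>
> *Trial:*
> 1. Pick one of the $m$ slots in the first $n-J$ rungs uniformly. Let $i$ be its rung. Follow the challenger throughout this slot.
> 2. For $\ell=J,J-1,\dots,1$, sample from a fresh $\mathrm{Bet}(\ell\gamma,\lambda,\pi)$ on rung $i+J+1-\ell$.
> 3. From the end of the slot onward, abandon the trial as soon as $W<1$, and become promoted as soon as $W\ge C$.
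>
> *Once promoted:* sample from a fresh $\mathrm{Bet}(0,\lambda,1)$ until round $T$.

**Fig. 2.** The *StaggeredTrials* algorithm.

A completed slot adds more than $c-1\ge1$ to the lead, and one round changes the lead by at most 1. Hence an unpromoted run has $W\ge0$ except during its chosen slot.

**Lemma 3.** *In a complete phase $k$, a trial leads to promotion with probability at least $s_k$, whatever the earlier history.*

*Proof.* Fix the chosen slot, in rung $i$. Let $\ell_i$ be the largest $\ell\in\{1,\dots,J\}$ with $d_{i+J+1-\ell}\ge\ell$, or 0 if there is none. We claim that promotion has probability at least $(1-6\eta)\gamma c\,\ell_i$.

Assume $\ell_i\ge1$, and put $\theta=\ell_i\gamma$ and $r=i+J+1-\ell_i$. Let $p_t$ be the scheduled probabilities from the end of the slot to the end of rung $r$. These are fixed numbers, equal to zero on the rest of rung $i$. Let $Q_t$ be the running sum of $p_tz^\theta(x_t)$ over these rounds.

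Every rule used here has parameter at least $\theta$, so its contribution to $Q$ is at least its own ledger. By Lemma 1, $Q_t\ge-J\pi/\lambda=-\eta c$ throughout. Since $\ell_i\le d_r$, Lemma 1 and (2) show that the ledger on rung $r$ ends at no less than
$$h-1-(1-\eta)h-4\lambda T-\ln(1/\pi)/\lambda\ \ge\ C .$$
Thus $Q\ge C-\eta c$ at the end of rung $r$.

By Lemma 2, $e^{-\theta(W_t-Q_t)}$ is a supermartingale, and it starts at no more than $e^{-\theta(c-1)}$. Stop it at promotion, at abandonment, or at the end of rung $r$. Unless promotion occurs, $W-Q\le1+\eta c$ at the stopping time. By Markov's inequality and (1), this has probability at most
$$e^{-\theta(c-2-\eta c)}\le e^{-(1-3\eta)\theta c}.$$
The claim follows from $\theta c\le5\eta$ and $1-e^{-y}\ge y-y^2/2$.

It remains to average over $i$. For each $\ell\in\{1,\dots,J\}$, the map $r\mapsto r+\ell-J-1$ sends the set $\{r: J<r\le n-J,\ d_r\ge\ell\}$ injectively into $\{i: 1\le i\le n-J,\ \ell_i\ge\ell\}$. Summing over $\ell$,
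$$\sum_{i=1}^{n-J}\ell_i\ \ge\sum_{J<r\le n-J}d_r\ \ge\ \sum_{r=1}^nd_r-2J^2 .$$
Since $i$ is uniform and $n=J^2$, the lemma follows. □

In particular $s_k\le1$. By induction on (4), the probability of arriving at phase $k$ unpromoted is at most $u_k$.

**Lemma 4.** *StaggeredTrials is $(0,\delta)$-safe.*

*Proof.* There are three ways to have $W_T<0$.

First, round $T$ may lie in the chosen slot of a trial. If $T$ is in phase $k$, this has probability at most $u_k\cdot(\varphi/u_k)/m=\delta-2\delta^2$.

Second, the promotion may have been forced. This can happen only in the first phase with $u_k\le\delta^2$, so it has probability at most $\delta^2$.

Third, the run may lose more than $C$ after an ordinary promotion. Given the promotion time, the expected change in the lead is at least $-1/\lambda=-4\sqrt T$. By Hoeffding's inequality, a loss of more than $C$ has probability at most $\delta^2$. □

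The next lemma says that each phase either makes progress or consumes time. Write $D_k=\varphi s_k$.

**Lemma 5.** *If phase $k$ is complete and has length $T_k$, then for every $b\in[0,1/\eta]$,*
$$4b\omega\ \le\ 2b^2\,\frac{T_k}T+(1+10\eta)D_k+4\eta\omega .\tag{5}$$

*Proof.* Put $\Delta=b/\sigma$, so that $4\Delta\le J\gamma$. By (1), $\kappa(\ell\gamma)\le(1+\eta)\ell\gamma/2$ for $\ell\le J$. Hence
$$\gamma d_r\ \ge\ (1-2\eta)\min\Big\{J\gamma,\frac{2h}{t_r}\Big\}-\gamma\ \ge\ (1-2\eta)\Big(4\Delta-\frac{2\Delta^2t_r}h\Big)-\gamma ,$$
where the last step uses $2h/t_r+2\Delta^2t_r/h\ge4\Delta$. By definition,
$$D_k=(1-2\delta)(1-6\eta)\,\delta h\gamma\Big(\sum_rd_r-2n\Big)_+ .$$
Substituting, and using $\delta\Delta H=b\omega$, $\delta\Delta^2=b^2/T$ and $\delta\gamma H=\eta\omega$, we get
$$D_k\ge(1-2\delta)(1-6\eta)\Big[(1-2\eta)\Big(4b\omega-2b^2\frac{T_k}T\Big)-3\eta\omega\Big].$$
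Rearranging gives (5) for small $\eta$. □

*Proof (Theorem 3).* Safety is Lemma 4. Beyond the challenger, the algorithm maintains only a constant number of running quantities.

Let $K$ be the number of phases in which the algorithm plays at least one round unpromoted. At promotion, or at time $T$ if there is none, $S-W\le KH+1$. This holds because $S\le KH+1$ up to that time, $W\ge0$ outside the chosen slots, and $S-W$ is constant within them. By Lemma 1, the expected lag added after promotion is at most $\sqrt T$. Therefore
$$\mathrm{Reg}\le K\omega\Lambda+1+\sqrt T+r_N+\xi,\tag{6}$$
where $\xi$ is the sum of the sampling errors of the challenger and of the promoted stage. It has mean zero. By Hoeffding's inequality, it exceeds $\sqrt{2T\ln(2/\varepsilon)}$ with probability at most $\varepsilon$.

*The tail of $K$.* Suppose the first $k$ phases are complete and $k\omega\le1$. Summing (5) with $b=k\omega$ gives
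$$\sum_{j\le k}D_j\ge2(k\omega)^2-O(\eta).$$
While $u_j\ge\varphi$ we have $u_{j+1}=u_j-D_j$. It follows that
$$u_{k+1}\le\max\{\varphi,\ 1-2(k\omega)^2+O(\eta)\}.$$
The phases with $u_j\ge\varphi$ contribute at most 1 to $\sum_jD_j$. In all later phases, $u_{j+1}\le u_je^{-D_j/\varphi}$. So once $\sum_{j\le k}D_j\ge1+\eta$, (3) gives $u_{k+1}\le\delta^2$ and promotion is forced.

The event $K>k$ requires the first $k$ phases to be complete, and it has probability at most $u_{k+1}$. Since $\omega,\varphi\le\eta$, we conclude that
$$K\omega\le\frac1{\sqrt2}+O(\eta)\ \text{ always},\qquad\Pr[K\omega>\rho]\le(1-2\rho^2)_++O(\eta).$$
With (6), the first bound proves part 3. The second proves part 2, on taking $\varepsilon=\delta$ and noting that $\sqrt{T\ln(2/\delta)}=O(\eta\Lambda)$.

*The mean of $K$.* Let $k^*$ be the largest possible value of $K$. Then $k^*\omega\le1$, all phases before $k^*$ are complete, and $\mathbb E[K\omega]\le\sum_{k\le k^*}u_k\omega$. The last term and the terms with $u_k<\eta$ total $O(\eta)$.

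For every other $k$ we have $D_k=u_k-u_{k+1}\le\varphi$. Let $\beta=1/\sqrt6$. Apply (5) with $b=\beta/u_k$ and multiply by $u_k^2/(4\beta)$:
$$u_k\omega\le\frac\beta2\cdot\frac{T_k}T+\frac{1+10\eta}{4\beta}\,u_k^2(u_k-u_{k+1})+\frac{\eta\omega}\beta .$$
The sum of the terms $u_k^2(u_k-u_{k+1})$ is at most $\int_0^1u^2\,du+\varphi$. Hence
$$\mathbb E[K\omega]\le\frac\beta2+\frac1{12\beta}+O(\eta)=\frac1{\sqrt6}+O(\eta),$$
and (6) gives part 1. □

## 5 A General Lower Bound

We now show that neither algorithm can be improved, even with two experts and gains in $\{0,1\}$. The first bound holds up to constant factors at finite horizons. The second is asymptotically exact.

**Theorem 4.** *Let $\sqrt T\le R\le T/240$. If an algorithm has $\mathbb E\,\mathrm{Reg}\le R$ on every sequence, then on some sequence*
$$\Pr\Big[W_T<-\frac T{240R}\Big]>\frac T{400R^2}.$$

**Theorem 5.** *Let $\delta\to0$, $\delta T\to\infty$ and $0\le B=o(\sqrt{\delta T})$. For every $(B,\delta)$-safe algorithm:*

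1. *Some sequence has $\mathbb E\,\mathrm{Reg}\ge(1-o(1))\sqrt{T/(6\delta)}$.*
2. *For each fixed $\rho>0$, some sequence has $\Pr[\mathrm{Reg}>\rho\sqrt{T/\delta}]\ge1-2\rho^2-o(1)$.*

Theorem 5 matches Theorem 3 whenever $\ln N=o(1/\delta)$. It also shows that a margin $B=o(\sqrt{\delta T})$ is no cheaper, to leading order, than a margin of zero. Theorems 2 and 4 settle the moments of the shortfall.

**Corollary 1.** *Fix $N\ge2$ and $q>0$. Among algorithms with $\mathbb E(-W_T)_+^q\le1$ on every sequence, the smallest worst-case expected regret is $\Theta(T^{(q+1)/(q+2)})$.*

*Proof.* Integrating the tail in Theorem 2 gives $\mathbb E(-W_T)_+^q\le4\Gamma(q+1)T^{q+1}/R^{q+2}$, with expected regret at most $6R+r_N$. By Theorem 4, expected regret at most $R$ forces this moment above $T^{q+1}/(400\cdot240^qR^{q+2})$ on some sequence. In each bound, take $R$ to be a suitable constant multiple of $T^{(q+1)/(q+2)}$. □

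### 5.1 Proofs of Theorems 4 and 5

We draw the $x_t\in\{\pm1\}$ independently, with means $\mu_t=\tanh(\theta_t/2)$ for fixed numbers $\theta_t>0$. This choice gives $\mathbb E\,e^{-\theta_tx_t}=1$. A lower bound on average over $x$ implies the same bound for some fixed sequence.

Fix a $(B,\delta)$-safe algorithm and put $Y_t=W_t+B+1$. We use the concave potential
$$\psi(y)=\begin{cases}1-e^{-y},&y\ge0,\\ y,&y<0.\end{cases}$$
Its expectation can grow only through rounds in which the algorithm is below its net.

**Lemma 6.** *For every $t$,*
$$\mathbb E\,\psi(\theta_tY_t)-\mathbb E\,\psi(\theta_tY_{t-1})\le\delta\theta_t\mu_t .$$
*If $0<\theta_0\le\theta_s$ for all $s\le t$, then also $\mathbb E(-\theta_0Y_t)_+\le\delta\ln(e/\delta)$.*

*Proof.* Condition on the past and on $a_t$. If $Y_{t-1}\ge1$, then $Y_t\ge0$, and the expected change is zero because $\mathbb E\,e^{-\theta_tx_t}=1$. Otherwise, concavity and $0\le\psi'\le1$ bound the expected change by $\theta_t\mu_t$. This second case means $W_{t-1}<-B$, which has probability at most $\delta$.

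By convexity, $\mathbb E\,e^{-\theta_0x_s}\le1$, so $e^{-\theta_0Y_s}$ is a supermartingale. Hence $\Pr[\theta_0Y_t<-y]\le\min\{\delta,e^{-y}\}$ for $y\ge0$. Integrating over $y$ gives the second bound. □

When $\theta_t=\theta$ and $\mu_t=\mu$ are constant, summing Lemma 6 shows that for every $L>0$,
$$(1-e^{-L})\Pr[\theta W_T\ge L]\ \le\ \theta(B+1)+\delta\theta\mu T+\delta\ln(e/\delta).\tag{7}$$

*Proof (Theorem 4).* Suppose the algorithm is $(B,\delta)$-safe with $B=T/(240R)\ge1$ and $\delta=T/(400R^2)\le1/400$. Take $\mu=4R/T$, so that $2\mu\le\theta\le3\mu$. The three terms on the right of (7) are at most $0.1$, $0.12$ and $0.02$. With $L=1$ we obtain $\Pr[W_T\ge1/\theta]\le2/5$.

Let $M=\sum_ta_t(x_t-\mu)$. Then $W_T\le M+\mu T$ and $\mathbb E|M|\le\sqrt T$. Therefore
$$\mathbb EW_T\le\frac1\theta+\frac25\mu T+\sqrt T\le\frac R8+\frac{8R}5+R<3R .$$
Since $\mathbb ES_T=4R$, the expected regret exceeds $R$, a contradiction. □

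*Proof (Theorem 5).* Recall that $\sigma=\sqrt{\delta T}\to\infty$ and $\Lambda=T/\sigma=\sigma/\delta$.

*Part 2.* Fix $\rho'>\rho$, and take the constant mean $\mu=\rho'/\sigma$, so that $\theta=(2+o(1))\mu$. With $L=\ln(1/\delta)$, inequality (7) gives
$$\Pr[W_T\ge L/\theta]\le2\rho'^2+o(1).$$
Here $L/\theta=o(\Lambda)$. Also $S_T$ has mean $\rho'\Lambda$ and standard deviation at most $\sqrt T=o(\Lambda)$. So the lag exceeds $\rho\Lambda$ with probability at least $1-2\rho'^2-o(1)$. Now let $\rho'$ decrease to $\rho$.

*Part 1.* Here we use an edge that grows over time. Fix $\varepsilon\in(0,1)$ and $L>0$, and let $\beta=1/\sqrt6$. For $0\le t\le T'=\lfloor(1-\varepsilon^3)T\rfloor$, put
$$v_t=(1-t/T)^{1/3}\in[\varepsilon,1],\qquad\theta_t=\frac{2\beta}{\sigma v_t}=\frac{\theta_0}{v_t}.$$
The rounds after $T'$ are ties, and all sums below run over $1\le t\le T'$. Writing $w_t=v_{t-1}^2-v_t^2$, we have, uniformly in $t$,
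$$\mu_t=(1+o(1))\,\frac{3\beta}2\,\Lambda\,w_t,\qquad\sum_tw_t=1-\varepsilon^2+o(1).\tag{8}$$

Let $f_t=\Pr[\theta_0Y_{t-1}\ge L]$. We first bound $\sum_tw_tf_t$. Define
$$\Psi(v,y)=v^2\psi(\theta_0y/v),\qquad\chi(y)=\psi(y)-\tfrac12y\psi'(y).$$
Then $\partial_v\Psi=2v\,\chi(\theta_0y/v)$. The function $\chi$ is increasing, equals $y/2$ for $y\le0$, and tends to 1 at infinity. For $v\in[\varepsilon,1]$ it follows that
$$\chi(\theta_0y/v)\ge\chi(L)\,\mathbf 1[\theta_0y\ge L]-\frac{(-\theta_0y)_+}{2\varepsilon}.$$
Integrating over $v\in[v_t,v_{t-1}]$ and using the second part of Lemma 6,
$$\mathbb E\,\Psi(v_t,Y_{t-1})-\mathbb E\,\Psi(v_{t-1},Y_{t-1})\le-w_t\big(\chi(L)f_t-o(1)\big).$$
The first part of Lemma 6, with $\mu_t\le\theta_t/2$, gives
$$\mathbb E\,\Psi(v_t,Y_t)-\mathbb E\,\Psi(v_t,Y_{t-1})\le\frac{\delta v_t^2\theta_t^2}2=\frac1{3T}.$$
The initial potential is at most $\theta_0(B+1)=o(1)$. The expected final potential is at least $-\delta\ln(e/\delta)=-o(1)$. Adding the two inequalities over all rounds yields
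$$\sum_tw_tf_t\le\frac1{3\chi(L)}+o(1).\tag{9}$$

Next we bound what the algorithm earns while $\theta_0Y<L$. Since $\mu_t\ge\tanh(\theta_0/2)$, for small $\theta_0$ we have
$$\mathbb E\,e^{-\theta_0x_t/2}\le\frac1{\cosh(\theta_0/2)}\le1-\frac{\theta_0^2}{10}.$$
So $e^{-\theta_0Y_t/2}$ is a nonnegative supermartingale that starts below 1. It loses at least $e^{-L/2}\theta_0^2/10$ in conditional expectation in each round with $a_t=1$ and $\theta_0Y_{t-1}<L$. The expected number of such rounds is therefore $O(\sigma^2)$, with a constant depending on $L$. Each has mean $O(1/(\varepsilon\sigma))$, so together they contribute $O(\sigma)=o(\Lambda)$ to $\mathbb EW_T$.

Consequently $\mathbb EW_T\le\sum_t\mu_tf_t+o(\Lambda)$. By (8) and (9),
$$\mathbb E(S_T-W_T)\ge\frac{3\beta}2\,\Lambda\Big(1-\varepsilon^2-\frac1{3\chi(L)}-o(1)\Big).$$
Letting $\varepsilon\to0$ and $L\to\infty$ gives $(\beta-o(1))\Lambda=(1-o(1))\sqrt{T/(6\delta)}$. □
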